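# $L$-mixing and Classical Mixing: Equivalence for Markov Chains and Separation at Every Rate in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** $L$-mixing is a common assumption in system identification, stochastic optimization and non-asymptotic spectral estimation. It is hard to check, because it asks for two families of $\sigma$-algebras that the law of the data does not supply. Zheng and Lamperski conjectured that it holds for measurements of $V$-uniformly ergodic Markov chains. We show that every $\beta$-mixing Markov chain on a standard Borel space, homogeneous or not, is a causal function of i.i.d. noise whose last $n$ values determine the present state with error probability at most $20\beta(\lfloor n/16\rfloor)$. No representation has error below $\beta(n)/2$. Hence the best $L$-mixing constants for bounded measurements equal $\sum_n\beta(n)^{1/q}$ up to absolute factors. This characterizes the $L$-mixing Markov chains and proves the conjecture. Without the Markov property the implication fails: finite dependence implies $L$-mixing, but no strictly positive rate of $\psi$-mixing does, however fast.

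## I. Introduction

Finite-sample guarantees for time series require a measure of how quickly the data forget their past. The $L$-mixing condition of Gerencsér [1] is convenient because it survives stable filtering, products and Lipschitz maps, and it yields explicit moment inequalities. It is used for Langevin and stochastic gradient algorithms [2], [3]. Zheng and Lamperski [4] used it to obtain $O(1/\sqrt k)$ error bounds for the Bartlett and Welch estimators with $k$ data segments.

The reach of these results depends on which processes are $L$-mixing. For Markov chains, the result invoked in [4] requires a one-step Doeblin condition [5], which excludes most stable systems on unbounded state spaces. A footnote in [4, Sec. II-D] conjectures that $V$-uniform ergodicity suffices. The underlying question is whether the classical mixing coefficients [6], which stability theory can bound, control the $L$-mixing coefficients.

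The closest work concerns representations of Markov chains by independent noise, as required by Wu's functional dependence measure [7]. Contracting random maps are treated in [8]. Doukhan and Truquet [9] show that the natural noise can fail even for a uniformly ergodic autoregression, and that Doeblin splitting then provides a suitable one. Coalescence from all initial states is possible only under uniform ergodicity [10]. On countable spaces, chains with exponential return times have finitary codings [11], and the renewal chains that model Young towers have causal representations with polynomial rates [12]. These results concern homogeneous chains, and their bounds depend on a contraction, a minorization or a return time. In the opposite direction, [13] bounds $\beta$-mixing coefficients by functional dependence under smoothness assumptions.

Our first contribution is a two-sided comparison for all Markov chains. It holds lag by lag and has absolute constants. It assumes no stationarity, homogeneity, drift condition or coupling, and no regularity of the mixing rate. The conjecture of [4] is a special case.

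Our second contribution shows that no such theorem holds for general stationary data. A prescribed rate of $\alpha$-, $\beta$-, $\rho$-, $\phi$- or $\psi$-mixing forces $L$-mixing only if the rate reaches zero. Known processes without block-factor or Harris-chain representations [14], [15] do not decide this, since $L$-mixing requires neither. Indeed, every bounded finitely dependent process is $L$-mixing.

Section II gives the definitions and Section III states the results. Section IV develops a resampling map for Markov chains. Sections V and VI prove the supporting lemmas and the main results. Section VII gives two examples, and Section VIII concludes.

## II. Problem Setup

### A. Notation

State spaces are standard Borel and $\sigma$-algebras are completed. The law of $u$ is $\mathcal L(u)$, and $\|u\|_{L_q}=(\mathbb E\|u\|^q)^{1/q}$. We write $\|\mu-\nu\|_{TV}=\sup_A|\mu(A)-\nu(A)|$ and
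$$\beta(u,v)=\|\mathcal L(u,v)-\mathcal L(u)\otimes\mathcal L(v)\|_{TV}.$$
A *version* of a process is a process with the same law, on any probability space.

### B. Background on $L$-mixing

A pair $(\mathcal F,\mathcal F^+)$ is *admissible* for a process $(y_t)_{t\ge0}$ if the $\sigma$-algebras $\mathcal F_t$ increase, the $\sigma$-algebras $\mathcal F_t^+$ decrease, $\mathcal F_t$ is independent of $\mathcal F_t^+$, and $y_t$ is $\mathcal F_t$-measurable. For vector-valued $y$ and $q\ge1$, set
$$M_q(y)=\sup_t\|y_t\|_{L_q},\qquad \gamma_q(n,y)=\sup_{t\ge n}\big\|y_t-\mathbb E[y_t|\mathcal F^+_{t-n}]\big\|_{L_q},\qquad \Gamma_{d,q}(y)=\sum_{n\ge0}\gamma_q(n,y).$$
The process is *$L$-mixing with respect to the pair* if $M_q(y)$ and $\Gamma_{d,q}(y)$ are finite for every $q$. It is *$L$-mixing* if some version has such a pair.

A conditional expectation is a best $L_q$ approximation up to a factor $2$. Thus $\gamma_q(n,y)\le2\gamma_q(k,y)$ for $k\le n$, and
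$$(n+1)\gamma_q(n,y)\le2\Gamma_{d,q}(y).\tag{1}$$

### C. Classical Mixing Coefficients

Throughout, $(x_t)_{t\ge0}$ is a Markov chain on $\mathcal X$ with marginal laws $\mu_t$. Its initial law is arbitrary and its kernels may depend on time. A *measurement* is a process $y_t=h_t(x_t)$ with $h_t:\mathcal X\to\mathbb R^d$ measurable. Independent observation noise can be included in the state. Define
$$\beta(n)=\sup_t\beta(x_t,x_{t+n}),\qquad B_q=\sum_{n\ge0}\beta(n)^{1/q}.$$
By the Markov property, $\beta(n)$ is the usual $\beta$-mixing coefficient and is nonincreasing. For a pair admissible for $x$, let
$$\Gamma_q^*=\sup\{\Gamma_{d,q}(h(x)) : h:\mathcal X\to[-1,1]\text{ measurable}\}.$$

For a general stationary process $(y_t)_{t\in\mathbb Z}$, let
$$\psi(n)=\sup\left|\frac{\mathbb P(A\cap B)}{\mathbb P(A)\mathbb P(B)}-1\right|,$$
over non-null events $A\in\sigma(y_t:t\le0)$ and $B\in\sigma(y_t:t\ge n)$. This coefficient dominates the $\alpha$-, $\beta$-, $\rho$- and $\phi$-mixing coefficients [6].

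## III. Mixing Analysis

We state two lower bounds valid for every admissible pair, and then the main results.

### A. Lower Bounds for Arbitrary Pairs

Fix a pair admissible for $x$. Using fresh randomness, draw $x'_{t,n}$ from the conditional law of $x_t$ given $\mathcal F^+_{t-n}$. Put $\theta(n)=\sup_{t\ge n}\mathbb P(x_t\ne x'_{t,n})$.

**Lemma 1.** *We have $\theta(n)\ge\beta(n)$ and $\Gamma_q^*\ge\frac12\sum_n\theta(n)^{1/q}$. If $\Gamma_q^*=\infty$, then $\Gamma_{d,q}(h(x))=\infty$ for some bounded $h$.*

The second bound concerns a finite non-Markov sequence. For integers $N,L\ge1$ and $m\ge3$, put $S(k)=\sin(2\pi k/m)$ on $\mathbb Z_m$. An *$(N,L,m)$-block* is a sequence
$$e,\ u_1,\dots,u_N,\ v_1,\dots,v_L,\ b,$$
placed at times $0,\dots,N+L+1$ and generated as follows.

- The variables $e\in\{0,1\}$ and $u_i\in\mathbb Z_m$ are independent and uniform. Set $u=\sum_iu_i$.
- By a fair coin, set $v=u$ or $v=e-u$.
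- Draw $(v_1,\dots,v_L)\in\mathbb Z_m^L$ uniformly subject to $\sum_iv_i=v$.
- Draw $b\in\{-1,1\}$ with conditional mean $S(v)$.

**Lemma 2.** *(a) Delete one entry of the block. If it is some $v_i$, the joint law of the entries to its left and right has density in $[1-\pi/m,1+\pi/m]$ with respect to the product of the laws of the two sides. Otherwise the two sides are independent.*

*(b) Take any pair admissible for the block. If $z\in[-1,1]$ is $\mathcal F_N^+$-measurable and $\hat v\in\mathbb Z_m$ is $\mathcal F_0^+$-measurable, then*
$$\mathbb E|b-z|\ge\tfrac12-20m\,\mathbb P(\hat v\ne v).$$

### B. Main Results

**Theorem 1.** *Suppose $\beta(n)\to0$. There are i.i.d. uniform variables $(\varepsilon_t)_{t\in\mathbb Z}$ and a version of the chain such that $x_t$ is a function of $(\varepsilon_s)_{s\le t}$, with the following property. For all $t,n\ge0$, some function $\hat x_{t,n}$ of $\varepsilon_{t-n+1},\dots,\varepsilon_t$ satisfies*
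$$\mathbb P(x_t\ne\hat x_{t,n})\le20\,\beta(\lfloor n/16\rfloor).\tag{2}$$
*In every causal representation by independent noise, any such approximations satisfy $\sup_t\mathbb P(x_t\ne\hat x_{t,n})\ge\beta(n)/2$.*

The functions may depend on $t$, which the definition of $L$-mixing permits. We call $\mathcal F_t=\sigma(\varepsilon_s:s\le t)$, $\mathcal F_t^+=\sigma(\varepsilon_s:s>t)$ the *pair of Theorem 1*. It depends neither on the measurement nor on $q$.

**Theorem 2.** *(a) With the pair of Theorem 1, every measurement with $M_{2q}(y)<\infty$ satisfies*
$$\gamma_q(n,y)\le2M_{2q}(y)\big(40\beta(\lfloor n/16\rfloor)\big)^{1/(2q)},\qquad\Gamma_{d,q}(y)\le203\,M_{2q}(y)B_{2q}.$$

*(b) Every admissible pair has $\Gamma_q^*\ge B_q/2$. The pair of Theorem 1 has $\Gamma_q^*\le1280B_q$.*

*(c) For any Markov chain, the following are equivalent:*

1. *$\beta(n)=O(n^{-p})$ for every $p>0$.*
2. *Some version has a pair with respect to which every measurement with all $M_q(y)$ finite is $L$-mixing.*
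3. *Some version has a pair with respect to which $h(x)$ is $L$-mixing for every bounded measurable $h$.*

The next corollary proves the conjecture of [4]. Its moment condition cannot be removed, since it is part of the definition of $L$-mixing.

**Corollary 1.** *Let the chain have a homogeneous kernel $P$ with invariant law $\mu$, and let it be $V$-uniformly ergodic. That is, $V\ge1$, $\mu(V)<\infty$, and for some $R\ge1$ and $\lambda>0$,*
$$\sup_{|f|\le V}|P^nf(x)-\mu(f)|\le RV(x)e^{-\lambda n}\qquad(x\in\mathcal X,\ n\ge0).$$
*Assume $\bar V:=\mu(V)+R\,\mathbb EV(x_0)<\infty$. Then every measurement with all $M_q(y)$ finite is $L$-mixing, and*
$$\Gamma_{d,q}(y)\le203\,M_{2q}(y)\left(1+\frac{2q+\log(R\bar V)}{\lambda}\right).$$
*If $\|h_t\|\le A(1+\log V)^p$ with $p>0$, then $M_q(y)\le A(2+\log\bar V+pq)^p$.*

**Remark 1.** Consider $x_{t+1}=f(x_t)+w_{t+1}$ with i.i.d. nondegenerate Gaussian noise, where $f$ is measurable and $\|f(x)\|\le c\|x\|+c'$ with $c<1$. The drift criterion of [16, Ch. 16] applies with $V(x)=e^{\|x\|}$. So, from a deterministic or stationary start, all polynomially bounded measurements are $L$-mixing. No continuity or contraction of $f$ is needed.

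For spectral estimation, let $\hat\Phi_k(s)$ be the batch Bartlett or Welch estimator of [4] with estimated mean. It uses $k$ segments of length $M$, with offset $K\le M$. Let $\bar\Phi(s)$ be the expected windowed periodogram of one segment centered at the true mean, and put $\kappa=\lfloor(M-1)/K\rfloor+1$.

**Corollary 2.** *Let the chain be stationary and satisfy condition 1 of Theorem 2(c). Let $y_t=h(x_t)$ have all moments finite. In the Frobenius norm, with an absolute constant $C$,*
$$\|\hat\Phi_k(s)-\bar\Phi(s)\|_{L_q}\le\frac{C\kappa^2q^{3/2}M_{8q}(y)^2(1+B_{8q})^{5/4}}{\sqrt k}.$$

The last theorem shows that the Markov property cannot be traded for faster or stronger mixing.

**Theorem 3.** *Let $r(n)\ge0$ for $n\ge2$. Every bounded stationary process with $\psi(n)\le r(n)$ for all $n\ge2$ is $L$-mixing if and only if $r(n)=0$ for some $n$.*

*More precisely, suppose all $r(n)>0$, and let $\zeta(n)$ decrease to $0$. There is a stationary $[0,1]$-valued process $y$ with $\psi(n)\le r(n)$ for all $n\ge2$ such that, for every version and every admissible pair,*
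$$\gamma_1(n,y)>\zeta(n)\quad\text{for infinitely many }n.$$

**Remark 2.** The same dichotomy holds for $\alpha$-, $\beta$-, $\rho$- and $\phi$-mixing. Each coefficient is bounded by $\psi$ and vanishes only under independence.

## IV. Variations on Classical Splitting Results

The first lemma is a quantitative form of the existence of small sets [16, Ch. 5]. Obtaining a product minorization from two steps is an idea found in [17]. Here we need the minorizing measure to have almost full mass.

**Lemma 3.** *Let $u,v,w$ be a Markov chain with laws $\nu_1,\nu_2,\nu_3$, and suppose $\beta(u,v),\beta(v,w)\le\delta$. There are $[0,1]$-valued functions $a,c$ such that*
$$\mathcal L(u,w)(dx,dz)\ge a(x)c(z)\,\nu_1(dx)\nu_3(dz),$$
*and the right side has mass at least $1-4\delta$.*

*Proof.* Let $p(x,y)$ be the minimum of $1$ and the density of the absolutely continuous part of $\mathcal L(u,v)$ with respect to $\nu_1\otimes\nu_2$. Its integral is $1-\beta(u,v)$. Define $p'(y,z)$ in the same way from $(v,w)$. Put
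$$d(x)=\int(1-p(x,y))\,\nu_2(dy),\qquad d'(z)=\int(1-p'(y,z))\,\nu_2(dy).$$
Both functions have mean at most $\delta$.

For almost every $y$, given $v=y$, the variables $u,w$ are independent with laws dominating $p(x,y)\nu_1(dx)$ and $p'(y,z)\nu_3(dz)$. Since $pp'\ge p+p'-1$, the law of $(u,w)$ dominates the measure with density
$$\int p(x,y)p'(y,z)\,\nu_2(dy)\ge(1-d(x)-d'(z))_+.$$
Take $a=(1-2d)_+$ and $c=(1-2d')_+$. Then $ac\le(1-2\max\{d,d'\})_+\le(1-d-d')_+$. The mass is at least $(1-2\delta)_+^2\ge1-4\delta$. ∎

Extend the chain to negative times by a constant. This does not change $\beta$. Fix an even $L\ge2$, and call $[iL,(i+1)L]$ *interval $i$*. Apply Lemma 3 to the states at its left end, midpoint and right end, obtaining $a_i,c_i$. Let $\rho_i\in[0,1]$ be the density of the minorizing measure with respect to $\mathcal L(x_{iL},x_{(i+1)L})$. Let $\eta_i$ be the probability measure proportional to $c_{i-1}a_i\,\mu_{iL}$, chosen arbitrarily if that measure is zero.

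The *resampling map* $\tilde x=\mathcal R_L(x,\omega)$ takes a path $x$ and independent triples $\omega_i=(U_i,U_i',U_i'')$ of independent uniform variables. It has three steps.

1. Mark interval $i$ if $U_i<\rho_i(x_{iL},x_{(i+1)L})$.
2. If intervals $i-1$ and $i$ are both marked, use $U_i'$ to draw $\tilde x_{iL}$ from $\eta_i$. Otherwise set $\tilde x_{iL}=x_{iL}$.
3. Use $U_i''$ to draw the interior of interval $i$ from the chain's conditional law given the endpoints $\tilde x_{iL},\tilde x_{(i+1)L}$.

Step 1 is Nummelin splitting [18] in the retrospective form of [19].

**Lemma 4.** *Let $x$ have the law of the chain and be independent of $\omega$.*

*(a) The output $\tilde x$ has the law of the chain.*

*(b) Each interval is unmarked with probability at most $4\beta(L/2)$.*

*(c) The output on $[kL,\ell L]$ is a function of the input on $[(k-1)L,(\ell+1)L]$ and of $\omega_{k-1},\dots,\omega_\ell$.*

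*(d) If intervals $k-1,\dots,\ell$ are all marked, this output equals a fixed function of $\omega_k,\dots,\omega_\ell$ alone.*

*Proof.* Part (b) follows from Lemma 3, and parts (c) and (d) from the definition.

For (a), let $P_i$ be the kernel from time $iL$ to time $(i+1)L$. Put
$$K_i^1(z,dz')=a_i(z)c_i(z')\mu_{(i+1)L}(dz'),\qquad K_i^0(z,dz')=(1-\rho_i(z,z'))P_i(z,dz').$$
For $\mu_{iL}$-almost every $z$, we have $K_i^1(z,dz')=\rho_i(z,z')P_i(z,dz')$. So the law of $(x_{iL})_{|i|\le N}$, restricted to the event that the marks between these times are $(m_i)$, is
$$\mu_{-NL}(dz_{-N})\prod_{i=-N}^{N-1}K_i^{m_i}(z_i,dz_{i+1}).$$
If $m_{i-1}=m_i=1$, the coordinate $z_i$ enters only through the factor $c_{i-1}(z_i)a_i(z_i)\mu_{iL}(dz_i)$. Given the marks, such coordinates are therefore independent of each other and of the remaining coordinates, with laws $\eta_i$.

Thus Step 2 preserves the law of $(x_{iL})_{|i|<N}$, for every $N$. By the Markov property, given the states at all grid points, the interiors are independent and each depends only on its endpoints. Step 3 therefore restores the law of the whole path. ∎

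## V. Proofs of Supporting Lemmas

### A. Proof of Lemma 1

The variable $x'_{t,n}$ has the law of $x_t$ and is independent of $x_{t-n}$. Hence $\beta(x_{t-n},x_t)\le\mathbb P(x_t\ne x'_{t,n})$, which gives the first claim.

Fix $N$, times $t_n\ge n$ for $n\le N$, and a finite measurable partition of $\mathcal X$. Let $\theta_n$ be the probability that $x_{t_n}$ and $x'_{t_n,n}$ lie in different cells. For a function $h$ equal to $+1$ or $-1$ on each cell, put
$$E_n(h)=\mathbb P\big(h(x_{t_n})\ne h(x'_{t_n,n})\big)\le\theta_n.$$
With $p=\mathbb P(h(x_{t_n})=1|\mathcal F^+_{t_n-n})$,
$$\gamma_q(n,h(x))^q\ge\mathbb E\big[p(2-2p)^q+(1-p)(2p)^q\big]\ge\mathbb E[2p(1-p)]=E_n(h),$$
because one of $2p$ and $2-2p$ is at least $1$. If $\theta_n>0$, it follows that $\gamma_q(n,h(x))\ge E_n(h)\theta_n^{1/q-1}$.

Choose the signs of $h$ independently and uniformly. The mean of $E_n(h)$ is $\theta_n/2$, so
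$$\Gamma_q^*\ge\frac12\sum_{n\le N}\theta_n^{1/q}.$$
Along increasing partitions that separate points, $\theta_n\uparrow\mathbb P(x_{t_n}\ne x'_{t_n,n})$. Taking suprema over the $t_n$ and $N$ gives the second claim.

Finally, $h\mapsto\Gamma_{d,q}(h(x))$ is a supremum of continuous seminorms on the Banach space of bounded measurable functions. If it is finite everywhere, the uniform boundedness principle gives $\Gamma_q^*<\infty$. ∎

### B. Proof of Lemma 2

(a) With respect to the uniform law on all its entries, the block has density
$$\frac m2\big(1\{v=u\}+1\{v=e-u\}\big)\big(1+bS(v)\big).$$
Averaging over one $u_i$ leaves $1+bS(v)$, which involves only entries on the right. So the two sides are independent. Deleting $e$ or $b$ leaves one side empty. Averaging over one $v_i$ leaves
$$1+\frac b2\big(S(u)-S(u-e)\big)\in[1-\pi/m,\,1+\pi/m].$$
Averaging further over $b$, or over $u_1$, gives $1$. Thus each side is uniform, which proves (a).

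(b) Put $\delta=\mathbb P(\hat v\ne v)$ and $\bar z=z-\mathbb Ez$, so that $|\bar z|\le2$. For $i\in\{0,1\}$ and $k\in\mathbb Z_m$, define
$$g_i(k)=\mathbb E[\bar z\,1\{v=k\}\mid e=i].$$
On $\{e=i\}$, the events $\{v\in\{k,i-k\}\}$ and $\{u\in\{k,i-k\}\}$ coincide. Since $z$ is independent of $(e,u)$,
$$g_i(k)+g_i(i-k)=0.\tag{3}$$
This includes the case $k=i-k$. In particular, $g_0(0)=0$.

Since $\mathcal F_N^+\subset\mathcal F_0^+$, the variables $z$ and $\hat v$ are *jointly* independent of $e$. So $\hat g(k)=\mathbb E[\bar z1\{\hat v=k\}\mid e=i]$ does not depend on $i$. Also $\sum_k|g_i(k)-\hat g(k)|\le4\mathbb P(\hat v\ne v\mid e=i)$. Thus $\Delta=g_0-g_1$ satisfies $\sum_k|\Delta(k)|\le8\delta$. By (3),
$$g_0(k)-g_0(k-1)=g_0(k)+g_0(1-k)=\Delta(k)+\Delta(1-k).$$
Summing gives $|g_0(k)|\le16\delta$ for every $k$.

The variable $v$ is uniform, so $\mathbb ES(v)=0$ and $\mathbb E[bS(v)]=\mathbb ES(v)^2=1/2$. Moreover,
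$$|\mathbb E[zS(v)]|\le\frac12\sum_k\big(|g_0(k)|+|g_1(k)|\big)\le16m\delta+4\delta\le20m\delta.$$
Therefore $\mathbb E|b-z|\ge\mathbb E[(b-z)S(v)]\ge\frac12-20m\delta$. ∎

## VI. Proofs of Main Results

### A. Proof of Theorem 1

We resample at every dyadic scale, from coarse to fine. If one scale forgets its input near $t$, then no coarser scale affects $x_t$. The error at a given lag is therefore governed by a single scale. This is analogous to coupling from the past [20], with scale in place of time. A hierarchical construction running from fine to coarse is used for finitely dependent processes in [21].

*Step 1: all scales on one space.* Put $L_j=2^j$ for $j\ge1$, and let $\omega_j=(\omega_{j,i})_{i\in\mathbb Z}$ be independent noise families. For finite $J$, take a version $x^{(J+1)}$ of the chain independent of the noise, and set
$$x^{(j)}=\mathcal R_{L_j}(x^{(j+1)},\omega_j),\qquad j=J,\dots,1.\tag{4}$$
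By Lemma 4(a), the resulting laws of $(x^{(j)},\omega_j)_{j\le J}$ are consistent in $J$. Kolmogorov's extension theorem gives a space on which (4) holds for all $j\ge1$. On it, each $x^{(j+1)}$ is a version of the chain independent of $\omega_1,\dots,\omega_j$. Set $x=x^{(1)}$.

*Step 2: assigning times to the noise.* Assign $\omega_{j,i}$ to time $(i-2)L_j$. Let $\varepsilon_s$ consist of all triples assigned to time $s$, padded with unused uniforms to an infinite sequence. The $\varepsilon_s$ are i.i.d., and each can be encoded as one uniform variable.

*Step 3: local approximations.* Fix $t$, and put
$$k_j=\lfloor t/L_j\rfloor,\qquad I_j=[(k_j-1)L_j,(k_j+2)L_j].$$
Since $k_j-1\le2k_{j+1}\le k_j$, we have $[(k_j-2)L_j,(k_j+3)L_j]\subset I_{j+1}$. By Lemma 4(c), the path $x^{(j)}$ on $I_j$ is a function of $x^{(j+1)}$ on $I_{j+1}$ and of the triples $\omega_{j,i}$ with $|i-k_j|\le2$. These triples are assigned to times in $(t-5L_j,t]$.

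Let $G_j$ be the event that the five intervals $k_j-2,\dots,k_j+2$ are marked at scale $j$. Lemma 4(b) gives $\mathbb P(G_j^c)\le20\beta(L_j/2)$. On $G_j$, Lemma 4(d) expresses $x^{(j)}$ on $I_j$ as a fixed function of $\omega_{j,k_j-1},\dots,\omega_{j,k_j+2}$. These triples are assigned to times in $(t-4L_j,t]$.

Evaluate that function whether or not $G_j$ occurs. Then apply (4) on $I_{j-1},\dots,I_1$ in turn, and call the final value at time $t$ by the name $\xi_{t,j}$. The finer scales use only times in $(t-5L_j/2,t]$. So $\xi_{t,j}$ is a function of the $\varepsilon_s$ with $t-4L_j<s\le t$. It equals $x_t$ on $G_j$, and hence
$$\mathbb P(x_t\ne\xi_{t,j})\le20\beta(L_j/2).\tag{5}$$

*Step 4: causality and the bound.* The right side of (5) is summable along a subsequence. By Borel–Cantelli, $x_t$ is almost surely the eventual value of $\xi_{t,j}$ along that subsequence. Thus $x_t$ is a function of $(\varepsilon_s)_{s\le t}$.

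For $n\ge8$, choose $j$ with $4L_j\le n<8L_j$ and set $\hat x_{t,n}=\xi_{t,j}$. Since $L_j/2>n/16$, inequality (5) gives (2). For $n<8$, take a constant at which $\mu_t$ has its largest point mass $p\ge0$. Its error is $1-p\le1-\sum_z\mu_t(\{z\})^2\le\beta(0)$.

*Converse.* In any causal representation, $\hat x_{t,n}$ is independent of $x_{t-n}$. The triangle inequality gives $\beta(x_{t-n},x_t)\le2\mathbb P(x_t\ne\hat x_{t,n})$. ∎

### B. Proof of Theorem 2

Replace $(\varepsilon_s)_{s\le t-n}$ by an independent copy, obtaining $x_t'$ and $y_t'=h_t(x_t')$. This leaves $\hat x_{t,n}$ unchanged, so
$$\mathbb P(x_t\ne x_t')\le40\beta(\lfloor n/16\rfloor).$$
Jensen's and Hölder's inequalities give
$$\|y_t-\mathbb E[y_t|\mathcal F_{t-n}^+]\|_{L_q}\le\|y_t-y_t'\|_{L_q}\le2M_{2q}(y)\,\mathbb P(x_t\ne x_t')^{1/(2q)}.$$
Each value of $\lfloor n/16\rfloor$ occurs 16 times, and $32\sqrt{40}<203$. This proves (a).

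If $|h|\le1$, then $\|y_t-y_t'\|_{L_q}\le2\mathbb P(x_t\ne x_t')^{1/q}$. Summing gives $\Gamma_q^*\le32\cdot40\,B_q$. The lower bound in (b) is Lemma 1.

Since $\beta$ is nonincreasing, $(n+1)\beta(n)^{1/q}\le B_q$. So condition 1 holds exactly when all $B_q$ are finite. It implies condition 2 by (a), and condition 2 contains condition 3. Under condition 3 the pair is admissible for $x$, and Lemma 1 gives $B_q\le2\Gamma_q^*<\infty$ for every $q$. ∎

### C. Proofs of Corollaries 1 and 2

Under the hypotheses of Corollary 1, $\mathbb EV(x_t)\le\bar V$ for all $t$. Hence
$$\beta(x_t,x_{t+n})=\mathbb E\|P^n(x_t,\cdot)-\mu_{t+n}\|_{TV}\le2\,\mathbb E\|P^n(x_t,\cdot)-\mu\|_{TV}\le R\bar Ve^{-\lambda n}.$$
Using also $\beta\le1$ and comparing the sum with an integral, we get $B_q\le1+(q+\log(R\bar V))/\lambda$. Now apply Theorem 2(a).

By Markov's inequality, $\log V(x_t)$ is stochastically dominated by $\log\bar V$ plus a standard exponential variable. That variable has $L_\ell$ norm at most $\ell$ for $\ell\ge1$. Taking $\ell=1+pq$ gives the moment bound.

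For Corollary 2, set $c_1=4\sqrt{(4q-1)M_{4q}(y)\Gamma_{d,4q}(y)}$ and $c_2=\kappa(2c_1+\Gamma_{d,4q}(y))$. Theorem 1 of [4] states that, for stationary $L$-mixing data,
$$\|\hat\Phi_k(s)-\bar\Phi(s)\|_{L_q}\le\frac{4\sqrt{6(2q-1)c_1^3c_2}+(2\kappa+\kappa^2)c_1^2}{\sqrt k}.$$
Write $G=M_{8q}(y)$ and $B=1+B_{8q}$. Theorem 2(a) gives $c_1\le C'G\sqrt{qB}$ and $c_2\le C'\kappa\sqrt q\,GB$, with $C'$ absolute. Substitution proves the claim. ∎

### D. Proof of Theorem 3

If $\psi(n_0)=0$, take $\mathcal F_t=\sigma(y_s:s\le t)$ and $\mathcal F_t^+=\sigma(y_s:s\ge t+n_0)$. This pair is admissible and $\gamma_q(n,y)=0$ for $n\ge n_0$.

It remains to prove the second statement. Taking $\zeta(n)=(n+1)^{-1/2}$ in it excludes $L$-mixing, by (1). We superpose independent components, a standard device in mixing counterexamples, as is hiding a variable in a sum of uniform ones. The obstruction itself comes from Lemma 2(b).

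*Construction.* For each $j\ge1$ and $s\in\mathbb Z$, start an independent $(N_j,L_j,m_j)$-block at time $s$. At time $t$, write all entries located at $t$ as a sequence of bits $Y_{t,1},Y_{t,2},\dots$, using fixed-length binary codes. List the levels $j$ in increasing order. Within level $j$, list first the entry of type $b$, then those of types $v_1,\dots,v_{L_j}$, and then the rest in a fixed order. Define the stationary process
$$y_t=\sum_{i\ge1}2\cdot3^{-i}Y_{t,i}.$$
The value $y_t$ determines all the bits.

Let $d_j$ be the position of the $b$-bit of level $j$, and $d_j'$ the position of its last $v$-bit. Then $d_j$ depends only on earlier levels, and $d_j'$ depends in addition only on $L_j$ and $m_j$. We can therefore choose $L_j\ge j$, then $m_j\ge3$, then $N_j\ge j$, so that
$$3^{d_j}\zeta(L_j)\le\frac1{32},\qquad\frac{\pi L_j}{m_j}\le2^{-j-1}\min\{1,r(2),\dots,r(L_j+1)\},\qquad m_jL_j3^{d_j'}\zeta(N_j)\le\frac1{320}.\tag{6}$$

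*Mixing rate.* Fix $n\ge2$. By Lemma 2(a), the parts of a block at times $\le0$ and $\ge n$ are independent unless all of $1,\dots,n-1$ carry its $v$-entries. At level $j$ there are at most $L_j$ such blocks, and there are none if $n>L_j+1$. Put
$$D=\sum_{j:\,L_j+1\ge n}\frac{\pi L_j}{m_j}\le\frac12\min\{1,r(n)\}.$$
The blocks are independent, so the bounds of Lemma 2(a) multiply. The joint law of past and future lies between $1-D$ and $e^D$ times the product of its marginals. This holds first for finitely many blocks, and then for all by the monotone class theorem. Thus $\psi(n)\le e^D-1\le2D\le r(n)$.

*Obstruction.* Suppose some version and pair satisfy $\gamma_1(n,y)\le\zeta(n)$ for all large $n$. Two points of the Cantor set that differ in their first $d$ bits are at least $3^{-d}$ apart. Round $\mathbb E[y_t|\mathcal F_{t-n}^+]$ to a nearest point of that set. By Markov's inequality, this recovers the first $d$ bits of $y_t$ except with probability at most $2\cdot3^d\gamma_1(n,y)$.

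Take $j$ large, and consider the level-$j$ block starting at time $0$. The pair is admissible for this block. Decoding its last entry gives an $\mathcal F_{N_j}^+$-measurable sign $z$ with
$$\mathbb E|b-z|\le4\cdot3^{d_j}\zeta(L_j)\le\tfrac18.$$
Decoding $v_1,\dots,v_{L_j}$ from $\mathcal F_0^+$ and adding the results gives $\hat v$ with
$$20m_j\,\mathbb P(\hat v\ne v)\le40m_jL_j3^{d_j'}\zeta(N_j)\le\tfrac18.$$
Lemma 2(b) now gives $\frac18\ge\frac38$, a contradiction. ∎

## VII. Examples

### A. The Time Dilation Is Necessary

For $c<3/2$, no bound $C\beta(\lfloor n/c\rfloor)$ with absolute $C$ can replace (2). This remains true if $\hat x_{t,n}$ is only required to be $\mathcal F^+_{t-n}$-measurable for some admissible pair.

Let $e$ be Bernoulli$(p)$ with $p>0$, and let $b$ be an independent uniform sign. Consider the three-state chain that equals $e$ on $[0,T)$, $eb$ on $[T,2T)$, $b$ on $[2T,3T)$, and $0$ afterwards. It has $\beta(T)\le2p$ and $\beta(2T)=0$.

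Apply the supposed bound at $t=3T-1$, with $T$ large. Lag $3T-1$ shows that $b$ is $\mathcal F_0^+$-measurable. Lag $2T-1$ gives an $\mathcal F_T^+$-measurable $z$ with $\mathbb P(z\ne b)\le2Cp$. But $(z,b)$ is independent of $e=|x_T|$, and $z$ is independent of $x_T$. Hence
$$\mathbb P(z\ne b)=\mathbb P(z\ne x_T\mid e=1)\ge\tfrac12.$$
This is a contradiction when $p<1/(4C)$.

### B. State-Space Noise Is Not Enough

On $[0,1)^2$, let the chain move from $(a,b)$ to $(U,\ b+(1+a)U\bmod1)$, with $U$ uniform. Start it from Lebesgue measure, which is invariant. After two steps the state is
$$(U',\ b+U'+(1+a+U')U\bmod1).$$
Since $1+a+U'\in[1,3)$, this state has density at least $1/2$. So the chain is uniformly ergodic.

The one-step laws from distinct states are mutually singular, since they are carried by graphs that meet in finitely many points. Consider any realization $x_{t+1}=f_t(x_t,w_{t+1})$ of this kernel by independent noise, with $\mathcal F_t^+=\sigma(w_s:s>t)$. Two copies started independently and driven by the same noise almost surely never meet. Thus $\theta(n)=1$ for all $n$.

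By Lemma 1, *every* such realization has a bounded measurement that is not $L$-mixing with respect to its noise. The failure found in [9] for the natural noise therefore cannot always be repaired by another recursion on the same state space. For the same reason, no co-adapted coupling of this chain from distinct states ever meets. Theorem 1 nevertheless gives exponentially small errors.

## VIII. Conclusion and Future Work

For Markov chains, the best $L$-mixing constants are determined by the $\beta$-mixing coefficients up to absolute factors. In particular, the spectral error bounds of [4] apply to stationary $V$-uniformly ergodic systems. For general stationary data, no classical mixing rate short of finite dependence guarantees $L$-mixing.

Two questions remain. The best time dilation in Theorem 1 lies between $3/2$ and $16$, and we have not determined it. The process of Theorem 3 takes infinitely many values, and we do not know whether fast $\psi$-mixing implies $L$-mixing on a finite alphabet.

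## References

[1] L. Gerencsér, "On a class of mixing processes," *Stochastics*, vol. 26, 1989.

[2] N. H. Chau, É. Moulines, M. Rásonyi, S. Sabanis, and Y. Zhang, "On stochastic gradient Langevin dynamics with dependent data streams: The fully nonconvex case," *SIAM J. Math. Data Sci.*, vol. 3, 2021.

[3] Y. Zheng, "Non-asymptotic convergence under mixing data: Variants of stochastic gradient descent and methods in time series analysis," Ph.D. thesis, University of Minnesota, 2026, arXiv:2612.34904.

[4] Y. Zheng and A. Lamperski, "Non-asymptotic analysis of classical spectrum estimators for $L$-mixing time-series data with estimated means," arXiv:2504.00217.

[5] L. Gerencsér *et al.*, "New methods for the statistical analysis of hidden Markov models," *Proc. IEEE Conf. Decision and Control*, 2002.

[6] R. C. Bradley, "Basic properties of strong mixing conditions. A survey and some open questions," *Probab. Surveys*, vol. 2, 2005.

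[7] W. B. Wu, "Nonlinear system theory: Another look at dependence," *Proc. Natl. Acad. Sci. USA*, vol. 102, 2005.

[8] W. B. Wu and X. Shao, "Limit theorems for iterated random functions," *J. Appl. Probab.*, vol. 41, 2004.

[9] P. Doukhan and L. Truquet, "Functional dependence and synchronous coupling in ergodic autoregressions," arXiv:2607.08567.

[10] S. G. Foss and R. L. Tweedie, "Perfect simulation and backward coupling," *Stochastic Models*, vol. 14, 1998.

[11] O. Angel and Y. Spinka, "Markov chains with exponential return times are finitary," *Ergodic Theory Dynam. Systems*, vol. 41, 2021.

[12] C. Cuny, J. Dedecker, A. Korepanov, and F. Merlevède, "Rates in almost sure invariance principle for slowly mixing dynamical systems," *Ergodic Theory Dynam. Systems*, vol. 40, 2020.

[13] F. Heinrichs, "A note on physical dependence and mixing conditions for triangular arrays," arXiv:2602.04250.

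[14] R. M. Burton, M. Goulet, and R. Meester, "On 1-dependent processes and $k$-block factors," *Ann. Probab.*, vol. 21, 1993.

[15] H. C. P. Berbee and R. C. Bradley, "A limitation of Markov representation for stationary processes," *Stochastic Process. Appl.*, vol. 18, 1984.

[16] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*. Springer, 1993.

[17] W. S. Kendall and G. Montana, "Small sets and Markov transition densities," *Stochastic Process. Appl.*, vol. 99, 2002.

[18] E. Nummelin, "A splitting technique for Harris recurrent Markov chains," *Z. Wahrsch. Verw. Gebiete*, vol. 43, 1978.

[19] P. Mykland, L. Tierney, and B. Yu, "Regeneration in Markov chain samplers," *J. Amer. Statist. Assoc.*, vol. 90, 1995.

[20] J. G. Propp and D. B. Wilson, "Exact sampling with coupled Markov chains and applications to statistical mechanics," *Random Structures Algorithms*, vol. 9, 1996.

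[21] Y. Spinka, "Finitely dependent processes are finitary," *Ann. Probab.*, vol. 48, 2020.
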